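# Ancestor Sampling Through a Simulator: A Lyapunov Exponent Dichotomy for Smooth, Strongly Mixing Models

Claude

*Autonomous unpublished manuscript*

## Abstract

When the transition density of a state-space model cannot be evaluated, particle Gibbs with ancestor sampling (PGAS) can be applied to the random inputs, or innovations, of the simulator. We show that the success of this strategy is decided by the sign of the simulator's top Lyapunov exponent $\lambda$, a quantity that the statistical model does not determine. We consider smooth simulators on a torus of any dimension, with transition densities bounded above and below, Lipschitz log-likelihoods, and $T$ observations drawn from the model.

If $\lambda<0$, then for every fixed number of particles $N\ge2$, the asymptotic variance of a bounded function of one state is bounded in probability, uniformly in $T$. The relaxation time is at most polynomial in $T$ with high probability. If $\lambda>0$, the observation law identifies the state, and the inverse Jacobian has a fractional moment, then the relaxation time is exponential in $T/N$, up to a factor $N^2$. Finally, suppose that $\lambda<0$, that common innovations can bring any two orbits together, and that Jacobians and model constants are available. Then PGAS can be implemented without truncation at a stationary expected cost linear in $T$.

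## 1 Introduction

Particle Markov chain Monte Carlo [1] turns a particle filter into a Markov kernel on state trajectories. The basic particle Gibbs (PG) kernel only needs to simulate the state process. However, it suffers from path degeneracy, and its standard guarantees require the number of particles $N$ to grow linearly with the record length $T$ [2–4]. Backward simulation [5] and the ancestor sampling step of Lindsten, Jordan and Schön [6] address this problem. Under strong mixing, a sufficiently large fixed $N$ then gives mixing in $O(\log T)$ iterations [8], improving on [7].

These results require the transition density. For models given only by a simulator, Lindsten et al. propose to treat the innovations as the latent variables [6, Sections 6.1 and 7.3]; see also [9]. The model is then non-Markovian, and an ancestor weight is computed by running the future reference innovations from a different past. Other approaches to intractable transitions approximate the model [10] or require simulations that can be made to meet exactly [11].

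It has not been clear when the innovation approach works. The ergodicity theorem in [6] gives no useful dependence on $T$, and the results of [7, 8] do not apply to this target. The truncation analysis in [6] assumes that the influence of the past decays uniformly, which fails for simple nonlinear simulators. In dynamical systems, negative Lyapunov exponents are known to be tied to synchronization under common noise [12]. In statistics, chaos is known to make densities in noise coordinates very irregular [13]. We are not aware of earlier work that turns these observations into a criterion for PGAS.

In this paper we prove such a criterion for smooth, strongly mixing, correctly specified models on a torus. A negative exponent is enough to stabilize PGAS with two particles, even though the simulator may expand distances for arbitrarily long periods. Under two nondegeneracy conditions, a positive exponent brings back exponential path degeneracy. Both cases can occur for the same statistical model.

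The model is introduced in Section 2 and the kernel in Section 3. Section 4 treats negative exponents, adapting the bisection method for kinetically constrained spin systems [14]. Section 5 treats positive exponents, using ideas of Yomdin [15] and Katok [16]. In Section 6 we give conditions under which the quadratic cost of the ancestor weights can be removed without error. Section 7 concludes, and the proofs that concern only the simulator are given in the appendix.

## 2 State-space models defined by a simulator

Let $\mathsf X=\mathbb R^d/\mathbb Z^d$, with distance $|x-\tilde x|$ and uniform measure $dx$. Starting from a fixed $x_0$, let

$$x_t=F(x_{t-1},v_t),\qquad y_t\sim g(\cdot\mid x_t),$$

where the innovations $v_t$ are independent, with law $q$ on a standard Borel space. We write $F_{s,t}$ for the map from time $s$ to time $t$ driven by $v_{s+1:t}$. The following two assumptions hold throughout.

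**(A1)** $F$ is measurable and infinitely differentiable in $x$, with each derivative bounded uniformly in $(x,v)$. For $v\sim q$, the variable $F(x,v)$ has a density $f(\cdot\mid x)$ with $\kappa^{-1}\le f\le\kappa$.

**(A2)** For all $x,\tilde x,y$, we have $0<g(y\mid x)\le\kappa g(y\mid\tilde x)$ and $|\log g(y\mid x)-\log g(y\mid\tilde x)|\le\kappa|x-\tilde x|$.

The density $f$ is never evaluated by the algorithm. Let $\Lambda\ge1$ bound $\|D_xF\|$. By (A1), the state process has a unique stationary law $\mu$, equivalent to $dx$. The *top Lyapunov exponent* is

$$\lambda=\lim_{n\to\infty}\frac1n\int\mathbb E\log\|DF_{0,n}(x)\|\,\mu(dx)\in[-\infty,\infty).$$

Put $G_t(x)=g(y_t\mid x)$. The posterior of $v=v_{1:T}$ and the likelihood of the future are

$$\pi(dv)\propto\prod_{t=1}^Tq(dv_t)G_t(x_t),\qquad L_s(x)=\prod_{t=s+1}^TG_t(F_{s,t}(x)).$$

Note that $L_s$ depends on $v_{s+1:T}$.

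The data are assumed to come from the model, and $\mathbb P$ and $\mathbb E$ include their randomness. In particular, for any set $A$ of innovation paths,

$$\mathbb E[\pi(A)]=q^{\otimes T}(A).\tag{1}$$

Constants $c,C>0$ depend only on the model and may change from line to line. Constants $C_N$ may also depend on $N$. None depends on $T$.

A *window law* on $(r,s]$ is a law of $v_{r+1:s}$ proportional to $\Psi(x_s)\prod_{t=r+1}^sq(dv_t)G_t(x_t)$, for a fixed $x_r$ and a function $\Psi\ge0$ with $0<\int\Psi\,dx<\infty$. We use three standard consequences of strong mixing; compare [17, Section 4.3].

- **(W1)** Changing $\Psi$ changes the law of $v_{r+1:s-1}$ by at most a factor $\kappa^4$.
- **(W2)** For $r<m<s$, changing $r$, $x_r$ and $\Psi$ changes the law of $(x_m,v_{m+1:s-1})$ by at most a factor $\kappa^8$.
- **(W3)** For $r<\tau\le s$, changing $x_r$ changes the law of $(x_{\tau-1},v_\tau)$ by at most $(1-\kappa^{-2})^{\tau-1-r}$ in total variation. Changing $\Psi$ changes it by at most $(1-\kappa^{-2})^{s-\tau}$.

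Indeed, in (W1) and (W2), each boundary enters through a mixture of values of $f$, and hence through a factor in $[\kappa^{-1},\kappa]$. For (W3), the forward state transitions do not depend on $x_r$, and the backward transitions do not depend on $\Psi$. Both satisfy Doeblin's condition with constant $\kappa^{-2}$. The same factorization shows that $x_\tau$ has density at least $\kappa^{-5}$ under $\pi$.

## 3 The PGAS kernel on the innovations

### 3.1 Ancestor sampling

Let $P$ be the kernel of [6] for the target $\pi$, with proposal $q$ and $N\ge2$ particles.

> **Algorithm 1 (PGAS on the innovations).** The input is a reference path $v'_{1:T}$. For $t=1,\dots,T$, do the following, with every ancestor equal to $x_0$ when $t=1$.
>
> 1. For $i<N$, draw $a_t^i=j$ with probability proportional to $G_{t-1}(x_{t-1}^j)$, and draw $v_t^i\sim q$.
> 2. Set $v_t^N=v_t'$. Draw $a_t^N=j$ with probability proportional to $G_{t-1}(x_{t-1}^j)L_{t-1}(x_{t-1}^j)$, computed using $v'_{t:T}$.
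> 3. Set $x_t^i=F(x_{t-1}^{a_t^i},v_t^i)$ for all $i$.
>
> Select particle $j$ with probability proportional to $G_T(x_T^j)$, and return the innovations on its ancestral line.

The kernel leaves $\pi$ invariant and is uniformly ergodic for each data record [6, Theorems 1 and 3]. For a stationary chain $v[1],v[2],\dots$ and bounded $H$, define the asymptotic variance and the relaxation time by

$$\sigma^2(H)=\lim_{n\to\infty}\frac1n\operatorname{Var}\sum_{i=1}^nH(v[i]),\qquad t_{\rm rel}=\frac1{1-\|P\|}.$$

The norm is taken on centered functions in $L^2(\pi)$. Both quantities are functions of the data.

### 3.2 The effect of the simulator on PGAS

To illustrate the results, take $d=1$, uniform innovations, and

$$F(x,v)=x+\frac a{2\pi}\sin2\pi x+v\pmod 1,\qquad g(y\mid x)=1+\tfrac12\cos2\pi(y-x).\tag{2}$$

For every $a>0$ the states are independent and uniform, so the statistical model does not depend on $a$. However,

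$$\lambda=\int_0^1\log|1+a\cos2\pi x|\,dx=\begin{cases}\log\frac{1+\sqrt{1-a^2}}2,&a\le1,\\ \log\frac a2,&a\ge1.\end{cases}$$

Theorems 1 and 2 below show that PGAS is stable for $0<a<2$ and exponentially slow for $a>2$.

Every $F_{s,t}$ in this example maps the circle onto itself. Thus the worst-case influence of the past never decays, and the condition of [6, Proposition 2] cannot hold uniformly over particle configurations.

### 3.3 A sweep as a product of projections

We recall the extended target $\phi$ of [1, 6]. Draw $v\sim\pi$ and place it on uniformly chosen labels $b_1,\dots,b_T$. Call it the *marked path*. Generate all other particles as in step 1, keeping the marked ancestry fixed.

Let $\mathcal Y_t$ record the innovations and ancestors of generations $1,\dots,t$, without the marks. By the calculation in [6, proof of Lemma 1], the law of $(b_t,v_{t+1:T})$ given $\mathcal Y_t$ is proportional to

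$$G_t(x_t^{b_t})L_t(x_t^{b_t})\prod_{s>t}q(dv_s).\tag{3}$$

Let $\mathcal A_t=\sigma(\mathcal Y_t,v_{t+1:T})$, with $\mathcal A_0=\sigma(v)$, and let $\Pi_t$ be conditional expectation given $\mathcal A_t$ in $L^2(\phi)$.

By *Gibbs step $t$* we mean redrawing the extended state given $\mathcal A_t$. This selects $b_t$ with the ancestor weights and regenerates the later generations. Steps $1,\dots,T$ therefore implement Algorithm 1, up to relabeling [6, Section 4.1]. Hence

$$P=\Pi_0\Pi_1\cdots\Pi_T.$$

For $u\in L^2(\pi)$, put $u_{T+1}=u$ and, for $0\le t\le T$,

$$u_t=\Pi_tu_{t+1},\qquad \hat u_t=\Pi_0u_t,\qquad e_t=\|u_{t+1}-u_t\|^2.$$

Pythagoras' theorem gives

$$\sum_{t=0}^Te_t=\|u\|^2-\|Pu\|^2.\tag{4}$$

If $u$ solves the Poisson equation $u-Pu=H-\pi(H)$, the usual martingale formula for the asymptotic variance gives

$$\sigma^2(H)=\sum_{t=0}^Te_t=2\operatorname{Cov}_\pi(H,u)-\operatorname{Var}_\pi(H).\tag{5}$$

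We also need a coalescence bound, based on an observation in [18].

**Lemma 1.** *For $1\le\tau\le t$, the $\phi$-probability that some particle at time $t$ does not descend from the marked particle at time $\tau$ is at most $Ne^{-(t-\tau)/(\kappa^3N)}$.*

*Proof.* Condition on the marks and all particle positions. The ancestors of the unmarked particles are then independent. The probability of $a_s^i=j$ is proportional to $G_{s-1}(x_{s-1}^j)f(x_s^i\mid x_{s-1}^j)$, and so is at least $1/(\kappa^3N)$. Each backward lineage joins the marked path with at least this probability per step. A union bound finishes the proof. ∎

## 4 Negative Lyapunov exponent

We first state the result, and prove it at the end of the section.

**Theorem 1.** *Assume (A1), (A2), data drawn from the model, and $\lambda<0$. For every $N\ge2$ and $T\ge1$ there are functions $R_1,\dots,R_T$ of the data such that*

$$\mathbb P(R_t>z)\le C_Nz^{-cN},\qquad z>0,$$

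*and, simultaneously for all bounded measurable $h_1,\dots,h_T$,*

$$\sigma^2\Big(\sum_{t=1}^Th_t(x_{t-1},v_t)\Big)\le\sum_{t=1}^TR_t\|h_t\|_\infty^2.$$

*Moreover, $t_{\rm rel}\le CT^C$ with probability at least $1-1/T$.*

Thus $\sigma^2(h(x_t))$ is bounded in probability, uniformly in $t$ and $T$, already for $N=2$. Once $cN>1$, sums of uniformly bounded terms have expected asymptotic variance $O(T)$.

### 4.1 Good times

The ancestor weights are well behaved when the future innovations contract a neighborhood of the current state. Partition $\mathsf X$ into a grid of congruent cubes of diameter at most $\rho$. Let $B_s$ be the cell containing $x_s$, and let $B_s^+$ be its $\rho$-neighborhood.

Given $K\ge1$ and $\gamma>0$, call $s$ *good* if

$$\operatorname{Lip}\big(F_{s,t}|_{B_s^+}\big)\le Ke^{-\gamma(t-s)}\qquad\text{for }s\le t\le T.$$

Call $s$ *strong* if this holds with $2\gamma$ in place of $\gamma$. Both properties depend only on $(B_s,v_{s+1:T})$. Time $T$ has both, and we use the convention $B_T=\mathsf X$.

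**Proposition 1.** *If $\lambda<0$, we can choose $\rho,K,\gamma$ and $\theta>0$ such that the following holds. Under $q^{\otimes T}$, from any $x_0$, each integer interval $I\subset[1,T]$ contains at least $\theta|I|$ strong times with probability at least $1-Ce^{-c|I|}$.*

*Proof.* See Appendix A.1. ∎

Call $m$ an *anchor* if $\pi(m\text{ is strong})\ge\theta/2$. This is a property of the data. If $I$ contains $\theta|I|$ strong times with posterior probability at least $1/2$, then it contains an anchor. By (1) and Markov's inequality,

$$\mathbb P(I\text{ contains no anchor})\le Ce^{-c|I|}.\tag{6}$$

For $0\le r<s\le T$, define

$$\mathcal O_{r,s}=\sigma(v_{1:r},B_s,v_{s+1:T}),\qquad V_{r,s}(w)=\big\|\mathbf 1_{\{s\text{ good}\}}\big(w-\pi[w\mid\mathcal O_{r,s}]\big)\big\|^2.$$

This measures the variation of $w$ within a block whose right endpoint is good. We will bound it by the losses $e_t$.

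### 4.2 Updating a block

**Lemma 2.** *If $w\in L^2(\phi)$ is $\mathcal A_r$-measurable, then*

$$V_{r,s}(\Pi_0w)\le Ce^{C(s-r)/N}\|w-\Pi_sw\|^2.$$

*Proof.* Condition on $\mathcal B=\sigma(\mathcal Y_r,B_s,v_{s+1:T})$, and suppose that $s$ is good. Then $w$ is a function of $z=(b_r,v_{r+1:s})$. By (3), the law $\nu$ of $z$ is proportional to

$$G_r(x_r^{b_r})\,L_s(x_s)\mathbf 1_{B_s}(x_s)\prod_{t=r+1}^sq(dv_t)G_t(x_t).$$

For $r=0$, omit $b_r$ and its weight.

Generating generations $r+1,\dots,s$, and then redrawing $b_s$ given $\mathcal A_s$ and $B_s$, is the ordinary PG kernel $\mathsf K$ for $\nu$. We minorize it by the argument of [4].

For $\psi\ge0$, let $Q_t^\psi(b_r,v_{r+1:t})$ be the integral of

$$\psi(z)L_s(x_s)\mathbf 1_{B_s}(x_s)\prod_{j=t}^sG_j(x_j)$$

over independent innovations $v_{t+1:s}$ with law $q$. Write $Q_t$ when $\psi=1$; this depends only on $x_t$.

For $t<s$, we have $\sup Q_t\le\kappa^3\inf Q_t$. Since $s$ is good, (A2) bounds the oscillation of $\log L_s$ on $B_s$ by a constant. Hence, given generation $t-1$, the ratio of $\sup Q_t$ to its mean at an unmarked particle is at most $\beta_t$, where $\beta_t=\kappa^3$ for $t<s$ and $\beta_s=C$.

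Consider the ratio $\sum_iQ_t^\psi(i)/\sum_iQ_t(i)$ over generation $t$. Drop the marked term from its numerator. For each remaining term, bound its own and the marked contribution to the denominator by $\sup Q_t$. Apply Jensen's inequality to the other $N-2$ contributions. The conditional expectation of the ratio is then at least

$$\frac{N-1}{N-2+2\beta_t}\cdot\frac{\sum_iQ_{t-1}^\psi(i)}{\sum_iQ_{t-1}(i)}.$$

For $t=r+1$, the last ratio is replaced by $\nu(\psi)$. Iterating gives $\mathsf K(z,\cdot)\ge\varepsilon\nu$, with $\varepsilon^{-1}=Ce^{C(s-r)/N}$.

It follows that, when $s$ is good,

$$\mathbb E_\phi[\operatorname{Var}(w\mid\mathcal A_s,B_s)\mid\mathcal B]=\tfrac12\int\nu(dz)\mathsf K(z,dz')(w(z)-w(z'))^2\ge\varepsilon\operatorname{Var}(w\mid\mathcal B).$$

Conditioning on $B_s$ only reduces expected variance. Therefore

$$\big\|\mathbf 1_{\{s\text{ good}\}}(w-\mathbb E_\phi[w\mid\mathcal B])\big\|^2\le\varepsilon^{-1}\|w-\Pi_sw\|^2.$$

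Now apply the contraction $\Pi_0$. Given $v$, the law of $\mathcal Y_r$ depends only on $v_{1:r}$. Thus $\Pi_0\mathbb E_\phi[w\mid\mathcal B]$ is $\mathcal O_{r,s}$-measurable. The claim follows because conditional expectation is the best such approximation on the event that $s$ is good. ∎

The exponential factor is too large for long blocks when $N$ is small. We remove it by bisection, following the idea of [14]. Updating the right part of a block can create a good time, which then allows the left part to move.

**Lemma 3.** *There is a constant $m_0$ such that, if $r<m\le s-m_0$ and $m$ is an anchor, then for all $w\in L^2(\pi)$,*

$$V_{r,s}(w)\le C\big(V_{r,m}(w)+V_{m-1,s}(w)\big).$$

*Proof.* Choose $m_0\ge1$ with $2\Lambda Ke^{2\gamma-\gamma m_0}\le1$. Work under $\nu=\pi(\cdot\mid\mathcal O_{r,s})$, with $s$ good.

Let $E$ be the event that the inequalities defining "$m$ is strong" hold up to time $s-1$. On $E$,

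$$\operatorname{Lip}\big(F_{m,s}|_{B_m^+}\big)\le\tfrac12e^{-\gamma(s-m)}.$$

Every point of $B_m^+$ is within $2\rho$ of $x_m$, so $F_{m,s}(B_m^+)\subset B_s^+$. Since $s$ is good, $m$ is good on $E$.

The event $E$ depends only on $(x_m,v_{m+1:s-1})$, and $\pi(E)\ge\theta/2$. By (W2),

$$\nu(m\text{ good}\mid v_{1:m-1})\ge\kappa^{-8}\theta/2.$$

Let $\mathsf E_1$ be conditional expectation under $\nu$ given $v_{1:m-1}$. Let $\mathsf E_2$ be conditional expectation given $(B_m,v_{m+1:T})$ when $m$ is good, and the identity otherwise. Both are orthogonal projections.

When $m$ is good, the redraw defined by $\mathsf E_2$ uses a window law on $(r,m]$. So does the marginal of $\nu$ on this window. By (W1), the redraw gives $v_{r+1:m-1}$ a law at least $\kappa^{-4}$ times its $\nu$-marginal.

Consequently, $\mathsf E_1\mathsf E_2\mathsf E_1$, as a kernel on $v_{r+1:m-1}$, satisfies Doeblin's condition with constant $\beta=\kappa^{-12}\theta/2$. For $w$ centered under $\nu$, this implies $\|\mathsf E_2\mathsf E_1w\|\le\sqrt{1-\beta}\,\|w\|$. Hence

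$$\tfrac\beta2\|w\|\le\|w-\mathsf E_2\mathsf E_1w\|\le\|w-\mathsf E_1w\|+\|w-\mathsf E_2w\|.$$

Square and integrate over the event that $s$ is good. The first term gives $V_{m-1,s}(w)$. The second gives at most $V_{r,m}(w)$, because the additional conditioning on $B_s$ only reduces expected variance. ∎

**Lemma 4.** *Let $W\subset[0,T]$ be an integer interval, and suppose that every $M$ consecutive positive times in $W$ include an anchor. For $\tau,r,s\in W$ with $r<s$,*

$$V_{r,s}(\hat u_\tau)\le C|W|^Ce^{CM/N}\sum_{t\in W}e_t.$$

*Proof.* For $t,t'\in W$, the Cauchy–Schwarz inequality gives $\|u_t-u_{t'}\|^2\le|W|\sum_{j\in W}e_j$. Also, $\|u_r-\Pi_su_r\|\le\|u_r-u_s\|$, since $u_s$ is $\mathcal A_s$-measurable. Apply Lemma 2 to $u_r$, and then the triangle inequality. This yields

$$V_{r,s}(\hat u_\tau)\le C|W|e^{C(s-r)/N}\sum_{t\in W}e_t,$$

which suffices when $s-r\le3(M+m_0+2)$.

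A longer block, of length $\ell$, has an anchor in $[r+\ell/3+1,r+2\ell/3]$. Lemma 3 replaces it by two blocks of length at most $2\ell/3$, at the price of a constant factor. At most $C\log|W|$ levels of splitting are needed. ∎

### 4.3 Local functionals

We next decompose a local functional into pieces, each of which can be handled by a block ending at a good time.

**Lemma 5.** *For each $\tau\in[1,T]$ there is a function $M_\tau$ of the data with $\mathbb P(M_\tau>m)\le Ce^{-cm}$ and the following property. For all $u\in L^2(\pi)$ and all $H=h(x_{\tau-1},v_\tau)$ with $|h|\le1$,*

$$|\operatorname{Cov}_\pi(H,u)|\le C_Ne^{CM_\tau/N}\,\bar e_\tau^{1/2},\qquad \bar e_\tau=\sum_{t=0}^T\frac{e_t}{(1+|t-\tau|)^2}.$$

*Proof.* **Step 1: replacing $u$ by $\hat u_\tau$.** For $t\ge\tau$, the value of $H$ on the ancestral line of particle 1 at time $t$ is $\mathcal A_t$-measurable. Lemma 1 therefore gives $\|H-\Pi_tH\|^2\le4Ne^{-(t-\tau)/(\kappa^3N)}$. Since $\Pi_t(u_{t+1}-u_t)=0$,

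$$|\operatorname{Cov}_\pi(H,u-\hat u_\tau)|\le\sum_{t=\tau}^T\|H-\Pi_tH\|\sqrt{e_t}\le C_N\bar e_\tau^{1/2}.\tag{7}$$

**Step 2: nested blocks.** For $k\ge1$, set

$$\ell_k=4^k,\qquad r_k=(\tau-\ell_k)_+,\qquad I_k=[\tau+\ell_k,\tau+2\ell_k],\qquad W_k=[r_k,T\wedge(\tau+2\ell_k)].$$

Let $k_*$ be the first $k$ with $\tau+2\ell_k\ge T$. For $k<k_*$, let $s_k$ be the last good time in $I_k$, if there is one. For $k\ge k_*$, set $s_k=T$.

Let $\Omega_k$ be the event that both of the following hold:

- $I_j$ contains a good time whenever $k\le j<k_*$.
- For $k<j<k_*$ and $t\in I_j$, the distance from $x_t$ to the cell boundaries exceeds $K\rho e^{-\gamma(t-\tau)/2}$.

These events increase with $k$. Proposition 1, the density bound in (A1), and (1) give

$$\mathbb E\,\pi(\Omega_k^c)\le Ce^{-2c_0\ell_k}\tag{8}$$

for some $c_0>0$.

Let the statistic $S_k$ record whether $\Omega_k$ occurs. On $\Omega_k$ it also records $(s_k,v_{1:r_k},B_{s_k},v_{s_k+1:T})$. Otherwise it records the whole path.

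We claim that $S_{k+1}$ is a function of $S_k$. This is clear off $\Omega_k$, and also when $k+1\ge k_*$. In the remaining case, start an orbit at the center of $B_{s_k}$. At time $t\in I_{k+1}$, its distance from $x_t$ is at most

$$K\rho e^{-\gamma(t-s_k)}\le K\rho e^{-\gamma(t-\tau)/2}.$$

It therefore lies in the cell $B_t$. Thus $S_k$ determines all cells and good times in $I_{k+1}$, which proves the claim.

**Step 3: a reverse martingale.** Put $H_0=H$, $H_k=\pi[H\mid S_k]$ and $D_k=H_{k-1}-H_k$. For large $k$ the statistic $S_k$ is constant, so $H-\pi(H)=\sum_kD_k$. Moreover, $\pi[D_k\mid S_k]=0$, and $D_k$ vanishes off $\Omega_k$.

The event $\Omega_k\cap\{s_k=s\}$ depends only on $(x_s,v_{s+1:T})$. This is why we chose the last good time. On this event, conditioning on $S_k$ gives a window law on $(r_k,s]$.

The corresponding marginal of $\pi$ is a mixture of window laws. Their initial states agree if $r_k=0$, and their terminal functions agree if $s=T$. Hence (W3) gives $|H_k-\pi(H)|\le Ce^{-c\ell_k}$ on $\Omega_k$. It follows that

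$$\|D_{k+1}\|\le\|H_k-\pi(H)\|\le Ce^{-c\ell_k}+2\pi(\Omega_k^c)^{1/2}.\tag{9}$$

On $\Omega_k\cap\{s_k=s\}$, the function $\pi[\hat u_\tau\mid\mathcal O_{r_k,s}]$ is determined by $S_k$. We may therefore subtract it when pairing $\hat u_\tau$ with $D_k$. This gives

$$|\langle D_k,\hat u_\tau\rangle|\le\|D_k\|\Big(\sum_{s\in W_k,\ s>r_k}V_{r_k,s}(\hat u_\tau)\Big)^{1/2}.\tag{10}$$

**Step 4: summing over scales.** Let $M_\tau$ be the least integer $M\ge1$ such that, for every $k$:

- Every $M+2^k$ consecutive positive times in $W_k$ include an anchor.
- If $\ell_k\ge M$, then $\pi(\Omega_k^c)\le e^{-c_0\ell_k}$.

By (6), (8), Markov's inequality and a union bound, $\mathbb P(M_\tau>m)\le Ce^{-cm}$.

We have $\sum_{t\in W_k}e_t\le(1+2\ell_k)^2\bar e_\tau$. Lemma 4 and (10) thus imply

$$|\operatorname{Cov}_\pi(H,\hat u_\tau)|\le C\bar e_\tau^{1/2}\sum_k\|D_k\|\,\ell_k^Ce^{C(M_\tau+2^k)/N}.$$

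For $\ell_k\le4M_\tau$, use $\|D_k\|\le2$. For larger $k$, (9) gives $\|D_k\|\le Ce^{-c4^k}$. The sum is at most $CM_\tau^Ce^{CM_\tau/N}$. Since $M^C\le C_Ne^{M/N}$, combining this with (7) proves the lemma. ∎

*Proof (Theorem 1).* Let $H=\sum_th_t(x_{t-1},v_t)$, and let $u$ solve its Poisson equation. By (5), $\sum_\tau\bar e_\tau\le3\sigma^2(H)$. Lemma 5, (5) and the Cauchy–Schwarz inequality give

$$\sigma^2(H)\le C_N\Big(\sum_te^{CM_t/N}\|h_t\|_\infty^2\Big)^{1/2}\sigma(H).$$

The first assertion follows with $R_t=C_Ne^{CM_t/N}$.

For the second, take $W=[0,T]$ and $M=\lceil C(1+\log T)\rceil$. By (6), the hypothesis of Lemma 4 holds with probability at least $1-1/T$. Since $V_{0,T}=\operatorname{Var}_\pi$ and $\hat u_0=Pu$, equation (4) gives

$$\|Pu\|^2\le CT^C\big(\|u\|^2-\|Pu\|^2\big)$$

for centered $u$. This is the required bound on $t_{\rm rel}$. ∎

## 5 Positive Lyapunov exponent

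For the converse, the data must be able to distinguish orbits, and extreme contractions must be sufficiently rare.

**(A3)** Distinct states have distinct observation laws. Moreover, $\iint\|(D_xF(x,v))^{-1}\|^\alpha\,dx\,q(dv)<\infty$ for some $\alpha>0$.

This allows noninvertible maps with critical points, and it holds in example (2).

**Theorem 2.** *Assume (A1)–(A3), data drawn from the model, and $\lambda>0$. Let $N\ge2$ and $1\le\tau\le T$. With probability at least $1-e^{-c(T-\tau)/N}$, the following hold.*

*(i) In stationarity, one iteration changes $v_{1:\tau}$ with probability at most $CN^2e^{-c(T-\tau)/N}$.*

*(ii) For every measurable $h$ with $|h|\le1$,*

$$\sigma^2(h(x_\tau))\ge cN^{-2}e^{c(T-\tau)/N}\operatorname{Var}_{dx}(h)^2.$$

*In particular, with probability at least $1-e^{-c(T-1)/N}$,*

$$cN^{-2}e^{cT/N}\le t_{\rm rel}\le Ce^{CT/N}.$$

The proof uses the fact that two orbits with common innovations spend a positive fraction of their time apart.

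**Proposition 2.** *Assume (A3) and $\lambda>0$. There are $\delta,\vartheta>0$ such that, for independent uniform $x,\tilde x$ and independent innovations with law $q$,*

$$\mathbb P\Big(\#\{1\le t\le n:|F_{0,t}(x)-F_{0,t}(\tilde x)|\ge\delta\}\le\vartheta n\Big)\le Ce^{-cn}.$$

*Proof.* See Appendix A.2. ∎

*Proof (Theorem 2).* Let $p_t$ be the probability that Gibbs step $t$, started from $\phi$, changes $v_{1:\tau}$. We bound it in two ways.

First, by (3), an unmarked particle $i$ is selected with probability at most

$$\min\Big\{1,\kappa\frac{L_t(x_t^i)}{L_t(x_t)}\Big\}\le\Big(\kappa\frac{L_t(x_t^i)}{L_t(x_t)}\Big)^{1/2},$$

where $x_t$ is the marked state.

When the data are random, the marked path and the data have their joint law under the model. Thus $(x_t,x_t^i)$ has density at most $\kappa^2$ and is independent of $v_{t+1:T}$. Integrating out $y_{t+1:T}$ turns the square root of the likelihood ratio into

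$$\prod_{s=t+1}^T\mathsf a\big(F_{t,s}(x_t),F_{t,s}(x_t^i)\big),\qquad \mathsf a(x,\tilde x)=\int\sqrt{g(y\mid x)g(y\mid\tilde x)}\,dy.$$

The function $\mathsf a$ is continuous, at most one, and less than one off the diagonal. It is therefore at most $1-c$ when $|x-\tilde x|\ge\delta$. Proposition 2 gives

$$\mathbb Ep_t\le CNe^{-c(T-t)}.$$

Second, for $t\ge\tau$, Lemma 1 gives $p_t\le Ne^{-(t-\tau)/(\kappa^3N)}$.

Use the first bound for $t\le(T+\tau)/2$ and the second for larger $t$. After decreasing $c$, the sum $U=\sum_{t=1}^Tp_t$ satisfies $\mathbb EU\le CN^2e^{-2c(T-\tau)/N}$. By Markov's inequality, with the stated probability,

$$U\le CN^2e^{-c(T-\tau)/N}.$$

Every intermediate state of a stationary sweep has law $\phi$, so this proves (i).

For (ii), let $H=h(x_\tau)$, and let $u$ solve its Poisson equation. We have $\|H-\Pi_tH\|^2\le2p_t$ and $\Pi_0H=H$. Therefore

$$\operatorname{Var}_\pi(H)=\langle H,u-Pu\rangle=\sum_{t=1}^T\langle H-\Pi_tH,u_{t+1}-u_t\rangle\le\sqrt{2U}\,\sigma(H).$$

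Since $\operatorname{Var}_\pi(H)\ge\kappa^{-5}\operatorname{Var}_{dx}(h)$, assertion (ii) follows.

For the lower bound on $t_{\rm rel}$, take $\tau=1$ and use $\sigma^2(H)\le2t_{\rm rel}\operatorname{Var}_\pi(H)$. For the upper bound, apply Lemma 2 with $r=0$ and $s=T$. This case uses neither the grid nor the sign of $\lambda$. It gives $\operatorname{Var}_\pi(u)\le Ce^{CT/N}e_T$ for every $u$, and (4) finishes the proof. ∎

## 6 Exact ancestor sampling at linear cost

Direct computation of all ancestor weights costs $O(NT^2)$ per sweep. Truncation reduces this cost but changes the kernel [6, Section 6.3]. When orbits synchronize, we can instead stop as soon as the sampled index is determined, in the spirit of the series method [19]. We need one further assumption.

**(A4)** For all $x,\tilde x$ and $\delta>0$, there is an $n$ with $\mathbb P(|F_{0,n}(x)-F_{0,n}(\tilde x)|<\delta)>0$.

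This holds in (2) for $0<a<2$. A rotation can center a pair at distance $\delta$ around $1/2$, and the next step reduces the distance to $|\delta-(a/\pi)\sin\pi\delta|<\delta$. Iteration and continuity give (A4).

**Theorem 3.** *Assume (A1), (A2), (A4), data drawn from the model, and $\lambda<0$. Suppose that $D_xF$ can be evaluated, and that $\kappa$ and the constants chosen in Appendix A.1 are known. Then $P$ can be simulated exactly. In stationarity, the expected number of evaluations of $F$, $D_xF$ and $g$ per sweep, averaged over the data, is at most $CTN\log N$.*

**Proposition 3.** *If (A4) holds and $\lambda<0$, there is an $\eta\in(0,1]$ such that*

$$\sup_{x,\tilde x}\mathbb E|F_{0,n}(x)-F_{0,n}(\tilde x)|^\eta\le Ce^{-cn}.$$

*Proof.* See Appendix A.3. ∎

*Proof (Theorem 3).* Let $x'_{1:T}$ be the states of the input path. Appendix A.1 identifies a set of *certified* times in $O(T)$ operations. At such a time $s$, there is a known constant $K_0$ with

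$$|\log L_s(x)-\log L_s(x_s')|\le K_0|x-x_s'|\qquad\text{whenever }|x-x_s'|\le2\rho.$$

To select among the particles at time $t$, draw independent standard Gumbel variables $\Gamma_i$. The index maximizing $\Gamma_i+\log G_t(x_t^i)+\log L_t(x_t^i)$ has the required law.

Accumulate these scores by advancing all $N$ particles with the reference innovations. Put $\Delta_s=\max_i|F_{t,s}(x_t^i)-x_s'|$. Stop at $T$, or at the first certified $s$ for which $\Delta_s\le2\rho$ and the leading partial score exceeds all others by more than $2K_0\Delta_s$. The remaining terms cannot change the winner, so the draw is exact.

To bound the cost, telescope over the earlier changes of the marked path. This gives

$$\Delta_s\le\sum_{r=1}^t\max_i|F_{r,s}(x_r^i)-F_{r,s}(x_r^N)|.$$

Just before Gibbs step $r$, the extended state has law $\phi$, up to relabeling. After averaging over the data, its innovations after time $r$ are independent of generation $r$. Proposition 3 therefore yields $\mathbb E\Delta_s^\eta\le CNe^{-c(s-t)}$.

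The difference of two independent standard Gumbel variables has a bounded density. Hence the gap between the two largest final scores is at most $z$ with probability at most $N^2z$.

Let $t+2k\le T$, and let $c_1>0$ be small. Outside an event of probability $CN^2e^{-ck}$, all of the following hold:

- The interval $[t+k,t+2k]$ contains a certified time.
- Throughout this interval, $\Delta_s\le e^{-c_1k}$.
- The final gap exceeds $4K_0e^{-c_1k}$.

For $k\ge C$, these force the draw to stop within $2k$ steps. Its expected length is thus at most $C\log N$. Each step takes $O(N)$ evaluations, and there are $T$ draws. ∎

## 7 Discussion

For the models studied here, mixing of the state process does not predict whether ancestor sampling on the innovations will work. Mixing concerns the law of one orbit, whereas an ancestor weight compares two orbits driven by the same innovations. The way in which a simulator uses its random numbers is therefore part of the design of the sampler.

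Under the assumptions of Theorem 3, a sufficiently large fixed $N$ gives both linear expected cost per sweep and expected asymptotic variance $O(T)$ for sums of uniformly bounded terms. Under those of Theorem 2, even exact ancestor weights leave the early states frozen for exponentially many iterations when $N$ is fixed.

Several questions remain. We have not treated $\lambda=0$, or optimized the polynomial bound on the relaxation time. Assumption (A1) excludes noncompact state spaces and degenerate transitions, including the epidemiological model of [6]. Finally, the parameters are fixed and the model is correctly specified. Under misspecification, (1) fails, and posterior paths need not have the Lyapunov exponent of the prior.

## Appendix A: Proofs

### A.1 Proof of Proposition 1

The counting argument is a version of Pliss' lemma [20]. Extend the innovations to an infinite sequence, and choose $n$ with $\int\mathbb E\log\|DF_{0,n}\|\,d\mu<0$. Let $C_1\ge1$ bound the second derivative of $F_{0,n}$. For $\rho<1/8$, put

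$$\xi_j=\log\big(\|DF_{jn,(j+1)n}(x_{jn})\|+2C_1\rho\big).$$

These variables are bounded. Moreover, $e^{\xi_j}$ bounds the Lipschitz constant of $F_{jn,(j+1)n}$ on the ball of radius $2\rho$ around $x_{jn}$. By monotone convergence, we can choose $\rho$ so small that their stationary mean is $-3a$, with $a>0$.

Set $Z_j=\sum_{i<j}(\xi_i+a)$. Call $jn\le T$ *certified* if $Z_i\le Z_j$ whenever $j\le i\le T/n$. All certified times can be found in one backward pass.

Start from a certified time. By induction, the ball of radius $2\rho$ stays within the corresponding balls at later multiples of $n$, and its Lipschitz constant after $k$ blocks is at most $e^{-ak}$. This ball contains $B_{jn}^+$ when $jn<T$. Certified times are therefore strong, with $2\gamma=a/n$ and $K=\Lambda^ne^a$. Together with (A2), this also gives the bound used in Theorem 3, with $K_0=\kappa K/(1-e^{-2\gamma})$.

The chain $(x_{jn},v_{jn+1:(j+1)n})$ satisfies Doeblin's condition. For such chains, averages of a bounded function deviate from its stationary mean by a fixed amount with exponentially small probability, uniformly in the initial state [21]. With $Z_j^*=\sup_{i\ge j}Z_i$, a union bound gives

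$$\mathbb P(Z_{j+k}^*>Z_j-ak)\le Ce^{-ck}.$$

The sequence $Z_i^*$ can decrease from $i$ to $i+1$ only if $Z_i=Z_i^*$. It then decreases by at most $b=\sup|\xi_i+a|$. Outside the event above, at least $ak/b$ indices $i\in[j,j+k)$ thus satisfy $Z_i=Z_i^*$. Each gives a certified time if $in\le T$. This proves the proposition for certified times, and hence for strong times. ∎

### A.2 Proof of Proposition 2

**Step 1: growth of the derivative.** We show that, for uniform $x$ and some $c_2>0$,

$$\mathbb P(\|DF_{0,n}(x)\|\le e^{c_2n})\le Ce^{-cn}.\tag{11}$$

Put $A_t=D_xF(x_{t-1},v_t)$. We use three facts about such products when $\log^+\|A_1^{\pm1}\|$ is integrable under the ergodic stationary law.

- **(a)** There is a measurable invariant family of proper subspaces $E_x$, of constant dimension and possibly zero, whose top exponent is less than $\lambda$. For almost every $x$, each fixed vector outside $E_x$ has growth rate $\lambda$ almost surely [22, Chapter III, Theorem 1.2].
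- **(b)** The top exponent of a stationary ergodic product of block triangular matrices is the maximum of the top exponents of its diagonal blocks [23].
- **(c)** For $A^{(n)}=A_n\cdots A_1$, the matrices $(A^{(n)\top}A^{(n)})^{1/(2n)}$ converge almost surely. The largest limiting eigenvalue is $e^\lambda$, and a vector has growth rate $\lambda$ exactly when it is not orthogonal to that eigenspace [24].

Pass to the quotient by $E_x$, with the quotient norm, and repeat if necessary. By (a) and (b), after at most $d$ steps we obtain matrices $\bar A_t$ such that, for almost every $x$, each fixed nonzero vector has growth rate $\lambda$ almost surely. Taking quotients does not increase the norms of products or inverses.

Fix such an $x$, and let unit vectors $\zeta_n$ converge to $\zeta$. By (c) and convergence of spectral projections, $n^{-1}\log|\bar A^{(n)}\zeta_n|\to\lambda$ almost surely. Compactness of the unit sphere now gives

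$$\sup_{|\zeta|=1}\mathbb P_x\big(|\bar A^{(n)}\zeta|<e^{\lambda n/2}\big)\longrightarrow0\quad\text{for almost every }x.\tag{12}$$

Let $z_t=1\vee\|A_t^{-1}\|$. By (A1), (A3) and convexity, the conditional mean of $z_t^\beta$, given the past up to time $t-2$, is at most $1+C\beta$ for $0\le\beta\le\alpha$.

Apply the Cauchy–Schwarz inequality to the even and odd factors. For fixed $b$ and large $n$, the variables $(z_1\cdots z_n)^{b/n}$ are then bounded in $L^2$, with $x$ uniform. They dominate $|\bar A^{(n)}\zeta|^{-b/n}$ for every unit vector $\zeta$. By (12),

$$\limsup_{n\to\infty}\int\sup_{|\zeta|=1}\mathbb E_x|\bar A^{(n)}\zeta|^{-b/n}\,dx\le e^{-b\lambda/2}.$$

Choose $b$, and then $n=n_0$, so that the integral is at most $1/(2\kappa)$. Set $\beta=b/n_0$.

Follow one unit vector, and let $Y_j$ be its growth factor over $(jn_0,(j+1)n_0]$. By (A1), the conditional mean of $Y_j^{-\beta}$, given the past up to $(j-1)n_0$, is at most $1/2$. For $j=0$, the same bound holds unconditionally. Splitting again into even and odd factors gives

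$$\mathbb E\|A^{(kn_0)}\|^{-\beta/2}\le2^{-k/2}.$$

Markov's inequality proves (11) along multiples of $n_0$. The bound $\|A_t\|\le\Lambda$ extends it to all $n$.

**Step 2: orbits that remain close.** We show that, for some $\epsilon,c_3>0$,

$$\mathbb P\big(|F_{0,t}(x)-F_{0,t}(\tilde x)|\le\epsilon\text{ for }0\le t\le n\big)\le Ce^{-c_3n}.\tag{13}$$

We use Yomdin's reparametrization argument [15], which is elementary for curves. Fix $x$, the innovations, and integers $r\ge2$ and $p\ge1$. Lift the maps to $\mathbb R^d$, and set

$$\Phi_j(z)=\epsilon^{-1}\big(F_{(j-1)p,jp}(x_{(j-1)p}+\epsilon z)-x_{jp}\big),\qquad \Phi_j(0)=0.$$

Choose $\epsilon$ so small that $\epsilon\Lambda^p<1/4$ and all derivatives of $\Phi_j$ of orders $1,\dots,r$ are bounded by $\Lambda^p$. This choice depends only on $r$, $p$ and the model.

Call a curve $\chi:[0,1]\to\mathbb R^d$ *tame* if its derivatives of orders $1,\dots,r$ are bounded by one. We claim that, for tame $\chi$, the set $\{|\Phi_j\circ\chi|\le1\}$ is covered by at most $C_r\Lambda^{p/r}$ intervals on which $\Phi_j\circ\chi$ is tame after affine reparametrization. Here $C_r$ depends only on $r$ and $d$.

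Indeed, the $r$th derivative of $\Phi_j\circ\chi$ is at most $C_r\Lambda^p$. Cut $[0,1]$ into $\lceil(C_r\Lambda^p)^{1/r}\rceil$ equal pieces. On each rescaled piece, Taylor's formula writes the curve as a polynomial of degree less than $r$ plus a remainder. The remainder and its first $r$ derivatives are bounded by one.

The polynomial has norm at most two on a union of at most $r$ intervals, which covers the required set. After rescaling each of these intervals, equivalence of norms on polynomials bounds its derivatives by $C_r$. A final subdivision into $C_r$ pieces proves the claim.

Let $\mathcal S_n$ be the set of $\tilde x$ satisfying the event in (13). Iterate the claim on line segments parallel to the coordinate axes. Every tame curve has length at most one. Integrating over the segments and summing over the axes gives

$$\int_{\mathcal S_{jp}}\|DF_{0,jp}(\tilde x)\|\,d\tilde x\le C(C_r\Lambda^{p/r})^j.$$

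Choose $r$, and then $p$, so large that the right side is at most $Ce^{c_2jp/2}$. The part of $\mathcal S_{jp}$ on which the derivative exceeds $e^{c_2jp}$ has volume at most $Ce^{-c_2jp/2}$. The remaining part has exponentially small expected volume by (11). Since $\mathcal S_n$ decreases with $n$, this proves (13).

**Step 3: orbits that are close most of the time.** We count itineraries, as in [16]. Fix a grid with cells of diameter at most $\epsilon$. Given the innovations, the sequences of cells visited by the two orbits at times $0,\dots,n$ are independent, with a common law $\mathsf p$. By (13),

$$\mathbb E\sum_w\mathsf p(w)^2\le Ce^{-c_3n}.$$

Choose $\vartheta$ so small that at most $Ce^{c_3n/2}$ sequences differ from any given sequence in at most $2\vartheta n+1$ places. Since $2\mathsf p(w)\mathsf p(w')\le\mathsf p(w)^2+\mathsf p(w')^2$, the two itineraries are this close with probability at most $Ce^{-c_3n/2}$.

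By (A1), the first orbit is within $\delta$ of a cell boundary at a given time with conditional probability at most $C\delta$. This happens at least $\vartheta n$ times with probability at most $2^n(C\delta)^{\vartheta n}$, which is at most $e^{-n}$ for small $\delta$.

At every other time, a distance less than $\delta$ puts the two orbits in the same cell. The proposition follows. ∎

### A.3 Proof of Proposition 3

Write $d_n=|F_{0,n}(x)-F_{0,n}(\tilde x)|$, and choose $\beta>0$ with $e^{-\gamma}+2\beta\Lambda<1$.

Appendix A.1 also applies with an infinite horizon. Thus there is an $m$ such that, from any initial state, a strong time occurs by time $m$ with probability at least $1-\beta$. On this event, if $d_0<\delta=\rho\Lambda^{-m}$, then $d_n\le Cd_0e^{-2\gamma n}$ for all $n$.

For each $n$, the probability of $d_n<\delta$ is lower semicontinuous in $(x,\tilde x)$. By (A4) and compactness, there is a uniformly positive probability of reaching distance less than $\delta$ within a bounded time. By the Markov property, this occurs by some fixed time $m'$ with probability at least $1-\beta$. Up to time $m'$, distances grow by at most a factor $\Lambda^{m'}$.

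The strong Markov property now gives an $n$ such that

$$\sup_{x\ne\tilde x}\mathbb P(d_n>d_0e^{-\gamma n})\le2\beta.$$

Since $d_n\le\Lambda^nd_0$, we obtain

$$\mathbb E\,d_n^{1/n}\le(e^{-\gamma}+2\beta\Lambda)\,d_0^{1/n}.$$

Iteration proves the proposition with $\eta=1/n$. ∎
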